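# On the distribution-free newsboy problem when demand moves by symmetric independent increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a risk-neutral newsboy who commits to one order quantity while demand moves by stationary independent increments. The increments are known only to be symmetric with a given variance, and their support is unrestricted. In continuous time, profits may be averaged over a finite horizon, or weighted by any non-increasing density with finite mean. We prove that the unique worst case for an order at distance $y>0$ from the mean is the compound Poisson process with jumps $\pm2y$. This gives the worst-case order quantity for every critical ratio $r$. Under exponential discounting it is Scarf's quantity with the variance halved. The same rule is optimal in discrete time with discount factor $\beta$ whenever $|2r-1|>\sqrt{(1-\beta)/(1+\beta)}$.

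*Keywords:* Inventory; Newsboy problem; Worst-case order quantity; Symmetric random walk; Lévy process

## 1. Introduction

A newsboy buys $q$ items at a unit cost $c$, sells as many as a random demand $X$ allows at a price $p$, and recovers $s$ for each item left over, where $p>c>s$. When the distribution of $X$ is known, his expected profit is maximized at its quantile of order $r=(p-c)/(p-s)$.

Scarf [15] assumed that only the mean $\mu$ and the variance $\sigma_X^2$ are known. If the support is unrestricted, the order that maximizes the minimum expected profit is

$$\mu+\frac{(2r-1)\sigma_X}{2\sqrt{r(1-r)}}; \tag{1}$$

see also [4]. Kamburowski [6,7] related worst-case orders to infima in the increasing concave order. He found these orders for non-skewed, symmetric, and symmetric unimodal demands with given support, mean and variance. Related bounds for symmetric risks appear in [2].

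These results treat demand as a single random shock. Often, however, an order is fixed for some time, as with a standing order or a capacity contract, and independent shocks accumulate meanwhile. Symmetry and variance then describe each shock. The expected profit is no longer linear in the unknown distribution, so the moment duality used in [7] does not give sharp bounds.

Mean-variance bounds that use independence, for a fixed number of variables and without symmetry, are studied in [1,12]. If the range and mean absolute deviation are given instead of the variance, one three-point law is maximal in the convex order, and this property passes to sums [16]. No such law exists for a given variance. Robust inventory control with martingale demand, where the increments may be dependent, is treated in [17].

The purpose of this paper is to solve the problem for accumulated symmetric shocks. For one such shock with standard deviation $\sigma$, the worst case at $y=|q-\mu|\ge\sigma/2$ is supported on $\{0,\pm2y\}$. We show that shocks of this size remain worst when they accumulate, in two settings:

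- for symmetric random walks under geometric discounting, when $y\ge\sigma/2$ (Theorem 1);
- for symmetric Lévy processes under any non-increasing weighting of time with finite mean, including every finite horizon, and for every $y>0$ (Theorem 2).

The closest results we know are the following. At $y=0$, the normal law maximizes the mean absolute value among symmetric infinitely divisible laws with a given variance [10]. Our extremal laws and one of our Bessel functions also occur in Kanter's concentration inequality [8,13], which has a different objective and different constraints.

Section 2 formulates the problem, and Section 3 proves the sharp bounds. The order quantities are derived in Section 4. Section 5 discusses the assumptions and open questions.

## 2. Problem formulation

Let the demand at time $t$ be $\mu+S_t$, where $S_0=0$. The same quantity $q$ is supplied at all times, and unsold items are salvaged. Profits at different times are averaged with given weights. If $T$ is independent of $S$ and distributed according to these weights, the expected profit is

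$$\pi(q)=(p-s)E[\min(X,q)]-(c-s)q,\qquad X=\mu+S_T .$$

The same formula describes a single order whose selling date $T$ is random, with $S$ representing forecast revisions.

Fix $\sigma>0$ and the distribution of $T$. We consider two families of demands.

**Discrete time.** Here $S_n=Z_1+\dots+Z_n$, where the $Z_i$ are i.i.d. and symmetric with variance $\sigma^2$. The weights are $P(T=n)=(1-\beta)\beta^n$ for $n\ge0$, with $0<\beta<1$.

**Continuous time.** Here $S$ is a symmetric Lévy process with $E S_t^2=\sigma^2t$. The time $T$ has a non-increasing density on $(0,\infty)$ and a finite mean. A uniform $T$ corresponds to a finite horizon, and an exponential $T$ to discounting.

In both cases $X$ is symmetric about $\mu$ with variance $\sigma_X^2=\sigma^2ET$. For $y\ge0$, let

$$D(y)=\sup E|S_T-y|,$$

where the supremum is over all admissible $S$. The sharp lower bounds on the expected met demand and on the expected profit are

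$$L(q)=\frac{\mu+q-D(|q-\mu|)}2,\qquad \underline\pi(q)=(p-s)\,[L(q)-(1-r)q]. \tag{2}$$

Both are concave, being infima of concave functions. A maximizer $\underline q^*$ of $\underline\pi$ is a worst-case order quantity.

Scarf's bound is $D(y)\le\sqrt{y^2+\sigma_X^2}$. For $y>0$, the symmetry of $X$ alone gives

$$E|S_T-y|=E\max(|S_T|,y)\le y+\frac{\sigma_X^2}{4y}, \tag{3}$$

with equality only if $S_T\in\{0,\pm2y\}$. Neither bound is sharp for our families.

## 3. Theoretical background

We begin with an identity for the difference of two compound geometric variables. It involves the absolute difference chain studied in [11]. Squaring the recursion of such a chain is a device familiar from Kingman's waiting-time bound [9].

**Lemma 1.** *Let $H_1,H_2,\dots$ be i.i.d., positive and square integrable. Let $K$ be independent of them, with $P(K=k)=(1-\theta)\theta^k$ for $k\ge0$, where $0<\theta<1$. Let $M=H_1+\dots+H_K$, and let $M'$ be an independent copy of $M$. For $y\ge0$, define*

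$$Y_0=y,\qquad Y_k=|Y_{k-1}-H_k|.$$

*Then*

$$\big(E|M-M'-y|\big)^2=y^2+\operatorname{Var}M-\operatorname{Var}Y_K .$$

**Proof.** Put $m=EM=\theta EH_1/(1-\theta)$ and $m_2=\theta EH_1^2/(1-\theta)$, so that $\operatorname{Var}M=m_2+m^2$.

The function $f(x)=E|M-M'-x|$ is even. With probability $1-\theta$ we have $M=0$. Otherwise $M$ is $H_1$ plus an independent copy of $M$. Hence, for $x\ge0$,

$$f(x)=(1-\theta)(x+m)+\theta\,Ef(|x-H_1|).$$

We iterate this equation. The remainder $\theta^kEf(Y_k)$ tends to zero because $Ef(Y_k)\le2m+y+kEH_1$. Therefore

$$f(y)=EY_K+m.$$

Next, $Y_{k+1}^2-Y_k^2=H_{k+1}^2-2Y_kH_{k+1}$. Summing over $k<K$ gives

$$EY_K^2-y^2=\sum_{k\ge0}\theta^{k+1}\big(EH_1^2-2EH_1\,EY_k\big)=m_2-2m\,EY_K .$$

Consequently $\operatorname{Var}Y_K=y^2+m_2+m^2-(EY_K+m)^2$, which is the assertion. $\square$

Now let $S$ be a symmetric random walk as in Section 2. Let $0=\tau_0<\tau_1<\cdots$ be the times of its successive strict maxima, and put $H_k=S_{\tau_k}-S_{\tau_{k-1}}$. These times are almost surely finite, and the pairs $(\tau_k-\tau_{k-1},H_k)$ are i.i.d. We use two classical facts; see [3, Chapters XII and XVIII] and [5].

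*Wiener–Hopf factorization.* For an independent geometric time $T$, the variables $M=\max_{0\le n\le T}S_n$ and $S_T-M$ are independent. The latter is distributed as $\min_{0\le n\le T}S_n$.

*Sparre Andersen's formula.* The number $\theta=E\beta^{\tau_1}$ satisfies

$$1-\theta=\exp\Big(-\sum_{n\ge1}\frac{\beta^n}{n}P(S_n>0)\Big). \tag{4}$$

**Theorem 1.** *In the discrete-time model, for every $y\ge0$,*

$$E|S_T-y|\le\sqrt{y^2+\sigma_X^2/2}. \tag{5}$$

*Equality holds if and only if $Z_1$ is supported on $\{0,\pm2y\}$. Hence $D(y)=\sqrt{y^2+\sigma_X^2/2}$ for $y\ge\sigma/2$, and the unique worst case has $P(Z_1=2y)=P(Z_1=-2y)=\sigma^2/(8y^2)$.*

**Proof.** Let $K=\max\{k:\tau_k\le T\}$, so that $M=H_1+\dots+H_K$. Given the walk, the event $K=k$ has probability $\beta^{\tau_k}(1-\beta^{\tau_{k+1}-\tau_k})$. Thus, for every measurable $\varphi\ge0$,

$$E[\varphi(H_1,\dots,H_k);K=k]=(1-\theta)\,E[\beta^{\tau_k}\varphi(H_1,\dots,H_k)]. \tag{6}$$

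It follows that $(K,H_1,\dots,H_K)$ is distributed as in Lemma 1, with summands of law $\theta^{-1}E[\beta^{\tau_1};H_1\in\cdot\,]$. This law has the same null sets as the law of $H_1$. It has a finite second moment because $M\le\sum_{i\le T}|Z_i|$.

By the factorization and symmetry, $S_T$ is distributed as $M-M'$. In particular, $\operatorname{Var}M=\sigma_X^2/2$. Lemma 1 gives

$$\big(E|S_T-y|\big)^2=y^2+\frac{\sigma^2\beta}{2(1-\beta)}-\operatorname{Var}Y_K, \tag{7}$$

and (5) follows.

Equality means that $Y_K$ is constant. Comparing $K=0$ with $K=1$ shows that then $|y-H_1|=y$, so $H_1=2y$ almost surely. Since $H_1=Z_1$ whenever $Z_1>0$, symmetry forces $Z_1\in\{0,\pm2y\}$. Conversely, for such a walk every $H_k$ equals $2y$, and every $Y_k$ equals $y$. $\square$

An inequality for all discount factors does not by itself imply an inequality for a finite horizon. We therefore extract more from (7), by reading it as an identity between power series in $\beta$.

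**Lemma 2.** *For a symmetric random walk with step variance $\sigma^2$ and for $y\ge0$, let*

$$a_n=E|S_n-y|,\qquad A_n=\sum_{j=0}^na_ja_{n-j},\qquad A_{-1}=0 .$$

*Then $A_n-A_{n-1}\le y^2+n\sigma^2/2$ for every $n\ge0$.*

**Proof.** We have $E|S_T-y|=(1-\beta)\sum_na_n\beta^n$. Dividing (7) by $1-\beta$ gives

$$\sum_{n\ge0}\Big(y^2+\frac{n\sigma^2}2-A_n+A_{n-1}\Big)\beta^n=\frac{\operatorname{Var}Y_K}{1-\beta}.$$

The sequence $(\tau_k,Y_k)$ is determined by the walk and does not depend on $\beta$. Let $(\tau_k',Y_k')$ be an independent copy. By (6),

$$\frac{\operatorname{Var}Y_K}{1-\beta}=\frac{(1-\theta)^2}{1-\beta}\cdot\frac12\sum_{k,l\ge0}E\big[\beta^{\tau_k+\tau'_l}(Y_k-Y'_l)^2\big].$$

The double sum is a power series with non-negative coefficients. So is the first factor, since (4) and $2P(S_n>0)=1-P(S_n=0)$ give

$$\frac{(1-\theta)^2}{1-\beta}=\exp\Big(\sum_{n\ge1}\frac{\beta^n}nP(S_n=0)\Big).$$

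All these series converge for $0<\beta<1$. Comparing coefficients completes the proof. $\square$

We turn to continuous time. By rescaling space and time, it suffices to treat $y=\sigma=1$. Let $S^*$ be the compound Poisson process with equally likely jumps $\pm2$ at total rate $1/4$, and put

$$v(t)=E|S^*_t-1|.$$

We write $(f*g)(t)=\int_0^tf(x)g(t-x)\,dx$. With $I_0$ and $I_1$ denoting modified Bessel functions, let

$$B_0(\lambda)=e^{-\lambda}I_0(\lambda)=\frac1\pi\int_0^\pi e^{-\lambda(1-\cos\alpha)}\,d\alpha,$$

$$B(\lambda)=e^{-\lambda}[I_0(\lambda)+I_1(\lambda)]=\frac1\pi\int_0^\pi e^{-\lambda(1-\cos\alpha)}(1+\cos\alpha)\,d\alpha .$$

Both functions decrease strictly from 1 to 0 on $[0,\infty)$. The standard Bessel recurrences give

$$B_0'=B-2B_0,\qquad(\lambda B)'=B_0. \tag{8}$$

**Lemma 3.** *For $\delta>0$ and $t,\lambda\ge0$,*

$$\int_0^\infty\delta e^{-\delta t}v(t)\,dt=\sqrt{1+\frac1{2\delta}},\qquad (v*v)(t)=t+\frac{t^2}4, \tag{9}$$

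$$v(t)=1+\frac2\pi\int_0^1\big(1-e^{-tx^2/2}\big)\frac{\sqrt{1-x^2}}{x^2}\,dx, \tag{10}$$

$$v'(4\lambda)=\tfrac14B(\lambda),\qquad v(4\lambda)=B_0(\lambda)+2\lambda B(\lambda). \tag{11}$$

**Proof.** The number of jumps of $S^*$ before an independent exponential time is geometric. The equality case of Theorem 1 therefore gives the first formula in (9). The Laplace transform of $v*v$ is then $\delta^{-2}+\delta^{-3}/2$, which gives the second.

The two sides of (10) are continuous and have the same Laplace transform, because

$$\frac2\pi\int_0^1\frac{\sqrt{1-x^2}}{2\delta+x^2}\,dx=\sqrt{1+\frac1{2\delta}}-1 .$$

Differentiating (10) and substituting $x=\sin(\alpha/2)$ gives the first formula in (11). The second follows from (8) and $v(0)=1$. $\square$

For a general process, $E|S_t-1|$ need not be concave in $t$. The next lemma supplies the substitute for concavity that we need.

**Lemma 4.** *Let $S$ be a symmetric Lévy process with $ES_t^2=t$, and let $u(t)=E|S_t-1|$. Then $u$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. For every $t>0$, the function $\gamma=u'+v'$ satisfies $0\le\gamma(t)\le5/4$ and*

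$$\Gamma(t):=e^{3t/2}\gamma(t)-\frac32\int_0^te^{3x/2}\gamma(x)\,dx<3 .$$

**Proof.** Write $Ee^{ixS_t}=e^{-t\psi(x)}$, where $0\le\psi(x)\le x^2/2$. The formula $|z|=\frac2\pi\int_0^\infty(1-\cos zx)x^{-2}dx$ gives

$$u(t)=\frac2\pi\int_0^\infty\frac{1-e^{-t\psi(x)}\cos x}{x^2}\,dx. \tag{12}$$

The stated regularity follows by dominated convergence.

*The first derivatives.* By Jensen's inequality, $u$ is non-decreasing. Also $u(t)=E\max(|S_t|,1)$, and $g(x)=\operatorname{sgn}(x)\mathbf 1\{|x|>1\}$ is a subgradient of $\max(|x|,1)$. The $n$ increments of $S$ over equal subintervals of $[0,t]$ are exchangeable, so

$$u(t)-u(t-t/n)\le E[(S_t-S_{t-t/n})g(S_t)]=\frac1nE[S_tg(S_t)]\le\frac1nES_t^2=\frac tn .$$

Thus $0\le u'\le1$. By (11), $0\le v'\le v'(0)=1/4$.

*The second derivative of $u$.* Since $\psi^2e^{-t\psi}\le4/(e^2t^2)$, formula (12) gives

$$u''(t)\le\frac{8}{\pi e^2t^2}\int_{\pi/2}^\infty\frac{(\cos x)_-}{x^2}\,dx,$$

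where $z_\pm=\max(\pm z,0)$. Integration by parts yields

$$-\int_{\pi/2}^\infty\frac{\cos x}{x^2}\,dx=\frac\pi2-\int_0^{\pi/2}\frac{\sin x}x\,dx<0.201 .$$

Bounding $x^{-2}$ by its chord on each interval where $\cos x\ge0$ yields

$$\int_{\pi/2}^\infty\frac{(\cos x)_+}{x^2}\,dx\le\frac4{\pi^2}\Big(\frac1{3^2}+\frac1{5^2}+\cdots\Big)=\frac12-\frac4{\pi^2}<0.095 .$$

The integral of $(\cos x)_-/x^2$ is the sum of these two quantities, so it is less than $0.3$. Hence

$$u''(t)\le\frac{2.4}{\pi e^2t^2}<\frac5{48t^2}.$$

*The second derivative of $v$.* By (10),

$$-v''(t)=\frac1{2\pi}\int_0^1x^2\sqrt{1-x^2}\,e^{-tx^2/2}\,dx .$$

This is positive and decreasing in $t$. The substitution $x=z/\sqrt t$ shows that $-t^{3/2}v''(t)$ is increasing, and hence so is $-t^2v''(t)$.

The weight $x^2\sqrt{1-x^2}$ has total mass $\pi/16$, and the mean of $x^2$ under the normalized weight is $1/2$. Jensen's inequality gives $-v''(5/2)\ge e^{-5/8}/32>1/60$. Thus $-v''(t)\ge1/60$ for $t\le5/2$, and $-v''(t)\ge5/(48t^2)$ for $t\ge5/2$. We conclude that

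$$\gamma'(t)\le\frac5{48t^2}-\frac1{60}\quad\text{for }t\le\tfrac52,\qquad \gamma'(t)\le0\quad\text{for }t\ge\tfrac52. \tag{13}$$

*The bound on $\Gamma$.* The contribution of $v'$ to $\Gamma(t)$ is $\frac14+\int_0^te^{3x/2}v''(x)\,dx\le\frac14$. The contribution of $u'$ is at most $e^{3t/2}$. Therefore

$$\Gamma(t)\le\tfrac14+e^{3/8}<1.71\qquad\text{for }t\le\tfrac14 .$$

For $t>1/4$, we use $\Gamma'(t)=e^{3t/2}\gamma'(t)$. The first bound in (13) is non-negative on $(0,5/2]$, so

$$\Gamma(t)\le\Gamma(\tfrac14)+\frac5{48}\int_{1/4}^{5/2}\frac{e^{3x/2}}{x^2}\,dx-\frac1{60}\int_{1/4}^{5/2}e^{3x/2}\,dx .$$

The first integrand is convex. Its values at $\frac14,\frac12,1,2,\frac52$ are below $23.28,\ 8.47,\ 4.49,\ 5.03,\ 6.81$, respectively. The trapezoidal rule therefore bounds the first integral by 15. The second integral exceeds 27. Hence

$$\Gamma(t)<1.71+\frac{75}{48}-\frac{27}{60}<3.\qquad\square$$

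We can now prove the main result.

**Theorem 2.** *Let $S$ be a symmetric Lévy process with $ES_t^2=\sigma^2t$. Let $T$ be independent of $S$, with a non-increasing density on $(0,\infty)$ and a finite mean. For $y>0$, put $\Lambda=\sigma^2T/(4y^2)$. Then*

$$E|S_T-y|\le y\,E\big[B_0(\Lambda)+2\Lambda B(\Lambda)\big]. \tag{14}$$

*Equality holds if and only if $S$ is compound Poisson with equally likely jumps $\pm2y$ at total rate $\sigma^2/(4y^2)$. Thus $D(y)$ equals the right-hand side of (14).*

**Proof.** Replacing $S_t$ by $S_{y^2t/\sigma^2}/y$ and $T$ by $\sigma^2T/y^2$, we may assume that $y=\sigma=1$. Let $u$ and $\gamma$ be as in Lemma 4, and put

$$w=v-u,\qquad W(t)=\int_0^tw(x)\,dx .$$

By (11), inequality (14) says that $Ew(T)\ge0$. A non-increasing density is a mixture of uniform densities on intervals $(0,\ell)$. It therefore suffices to prove that $W(\ell)\ge0$ for every $\ell>0$, with equality only if $S$ has the law of $S^*$.

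*Step 1: a convolution inequality.* Let $0\le t_1<t_2$. Apply Lemma 2 to the walk $(S_{nh})_{n\ge0}$, sum over $\lfloor t_1/h\rfloor<n\le\lfloor t_2/h\rfloor$, and multiply by $h$. Since $u$ is continuous, letting $h\to0$ gives

$$(u*u)(t_2)-(u*u)(t_1)\le t_2-t_1+\frac{t_2^2-t_1^2}4 .$$

By (9), the function $v*v-u*u=(u+v)*w$ is therefore non-decreasing. Since $u(0)+v(0)=2$ and $\gamma$ is bounded, its derivative is the continuous function

$$Q:=2w+\gamma*w\ge0. \tag{15}$$

*Step 2: inversion.* Put $\eta(t)=e^{-3t/2}$ and $R=w+\frac32W$. Then

$$W=\eta*R,\qquad w=R-\tfrac32\,\eta*R .$$

Substituting in (15) gives

$$2R=Q+\rho*R,\qquad\text{where}\quad\rho=3\eta-\gamma+\tfrac32\,\gamma*\eta=(3-\Gamma)\,\eta .$$

By Lemma 4, the kernel $\rho$ is bounded and positive. Iterating the equation $j$ times expresses $R$ as a sum of non-negative terms plus the remainder $(\rho/2)^{*j}*R$. On $[0,\ell]$ this remainder is at most

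$$\frac{(\ell\|\rho\|_\infty/2)^j}{j!}\,\max_{[0,\ell]}|R|$$

in absolute value, so it tends to zero. Hence $R\ge0$, and $W=\eta*R\ge0$.

*Step 3: equality.* Suppose that $W(\ell)=0$ for some $\ell>0$. Then $R=0$ on $[0,\ell]$, so $u=v$ there, and

$$\lim_{t\downarrow0}t^{-1}E(|S_t|-1)_+=v'(0)=\tfrac14 .$$

Let $\nu$ be the Lévy measure of $S$. For bounded continuous $f$ vanishing near zero, $t^{-1}Ef(S_t)\to\int f\,d\nu$ as $t\downarrow0$ [14, Corollary 8.9]. This extends to $f(x)=(|x|-1)_+$ by truncation, because $t^{-1}ES_t^2=1$. Therefore

$$\frac14=\int(|x|-1)_+\,\nu(dx)\le\frac14\int x^2\,\nu(dx)\le\frac14 .$$

Equality in the first inequality forces $\nu$ to be supported on $\{\pm2\}$. Equality in the second excludes a Brownian component. By symmetry, $S$ has the law of $S^*$. Conversely, $S^*$ gives equality in (14) by Lemma 3. $\square$

The function $D$ is 1-Lipschitz. Letting $y\downarrow0$ and using (10) gives $D(0)=\sigma\sqrt{2/\pi}\,E\sqrt T$. This value is attained by Brownian motion, in agreement with [10].

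## 4. Worst-case order quantities

**Theorem 3.** *In the continuous-time model, for every $0<r<1$, the unique worst-case order quantity is*

$$\underline q^*=\mu+\operatorname{sgn}(2r-1)\,y^* .$$

*Here $y^*=0$ if $r=1/2$. Otherwise $y^*$ is the unique positive root of*

$$E\,B_0\Big(\frac{\sigma^2T}{4y^2}\Big)=|2r-1| . \tag{16}$$

*In particular:*

*(a) If $T$ is uniform on $(0,\ell)$ and $r\ne1/2$, then $y^*=\frac\sigma2\sqrt{\ell/\lambda}$, where $\lambda$ is the unique root of*

$$e^{-\lambda}[I_0(\lambda)+I_1(\lambda)]=|2r-1| .$$

*(b) If $T$ is exponential, then*

$$\underline q^*=\mu+\frac{(2r-1)\sigma_X}{2\sqrt{2r(1-r)}},\qquad \underline\pi(\underline q^*)=(p-c)\mu-\sigma_X\sqrt{\frac{(p-c)(c-s)}2}. \tag{17}$$

**Proof.** By Theorem 2, $D(y)=E[y\,v(\sigma^2T/y^2)]$. By (11), the derivative in $y$ of the expression in brackets is $B_0(\Lambda)$, which is bounded. Thus $D'(y)=EB_0(\Lambda)$, and this increases continuously and strictly from 0 to 1. By (2),

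$$\underline\pi'(q)=\frac{p-s}2\big[2r-1-\operatorname{sgn}(q-\mu)D'(|q-\mu|)\big],$$

which gives (16).

For (a), formula (8) gives $\lambda^{-1}\int_0^\lambda B_0(x)\,dx=B(\lambda)$.

For (b), formula (9) gives $D(y)=\sqrt{y^2+\sigma_X^2/2}$. Solving $D'(y)=|2r-1|$ and substituting in (2) yields (17). $\square$

In the terminology of [6,7], the infimum of the continuous-time family in the increasing concave order has the distribution function

$$\underline F(q)=1-L'(q)=\frac12+\frac{\operatorname{sgn}(q-\mu)}2\,E\,B_0\Big(\frac{\sigma^2T}{4(q-\mu)^2}\Big),\qquad q\neq\mu .$$

For exponential $T$, this is Student's law with two degrees of freedom, location $\mu$ and scale $\sigma_X/2$.

**Theorem 4.** *In the discrete-time model, where $\sigma_X^2=\sigma^2\beta/(1-\beta)$, the order in (17) guarantees at least the profit in (17) for every $0<r<1$. If*

$$|2r-1|>\sqrt{\frac{1-\beta}{1+\beta}}, \tag{18}$$

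*then it is the unique worst-case order quantity, and the guarantee is exact.*

**Proof.** Substituting the bound (5) in (2) gives a strictly concave lower bound on $\underline\pi$. Its maximizer and maximum are given by (17). Condition (18) says that this maximizer satisfies $|q-\mu|>\sigma/2$. By Theorem 1, the lower bound then equals $\underline\pi$ in a neighborhood of the maximizer. A strict local maximum of the concave function $\underline\pi$ is its unique global maximum. $\square$

For $\beta=0.99$, condition (18) holds for all $r$ outside $[0.464,\,0.536]$.

Compared with Scarf's rule (1), rule (17) divides both the safety stock and the worst-case cost of uncertainty by $\sqrt2$. For $r=3/4$, the safety stocks are as follows.

| Information about demand | $(\underline q^*-\mu)/\sigma_X$ |
|---|---|
| Mean and variance of $X$ | 0.58 |
| Mean, variance and symmetry of $X$ | 0.71 |
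| Symmetric Lévy process, finite horizon | 0.47 |
| Symmetric Lévy process, exponential discounting | 0.41 |

## 5. Final remarks

Symmetry cannot be weakened to zero skewness in Theorem 1. Let $Z_1$ take the values $-3,-1,2$ with probabilities $0.1,\,0.5,\,0.4$. Its first and third moments vanish, and its variance is 3. At $y=1$, the left-hand side of (5) is $1+0.8\beta+O(\beta^2)$, while the right-hand side is $1+0.75\beta+O(\beta^2)$.

Averaging over time also matters. Take exactly two steps with $\sigma=y=1$. Steps $\pm1$ give $E|S_2-1|=48/32$, whereas the three-point steps of Theorem 1 give $47/32$. Thus the three-point walk need not be worst at each separate date. We conjecture that no such exception occurs in continuous time, so that (14) also holds for a deterministic $T$, but we have not proved this. The finite-horizon problem in discrete time is also left open.

As in the Brownian demand model, demand may become negative here. Our profit guarantees remain valid for any subfamily of the admissible processes, but their sharpness refers to the families of Section 2. If the jumps are known to lie in $[-d,d]$, the sharp bounds of Theorems 1 and 2 remain sharp when $|q-\mu|\le d/2$.

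It remains to find the bounds for larger $|q-\mu|$ under this restriction, the corresponding best-case orders, and the worst case for symmetric unimodal increments.
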